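# The topology of the optimal solutions of rank and inertia problems subject to two matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ run over the common Hermitian solutions of $B_2XB_2^*=A_2$ and $B_3XB_3^*=A_3$. In Tian's formulas, each extremal inertia of $A_1-B_1XB_1^*$ is the smaller or the larger of two terms. We show that the discarded term governs the topology of the set of optimal solutions. For all data, this set is homotopy equivalent to a complex Stiefel manifold. Unless it is contractible, its first nonzero homotopy group lies in degree $2g+1$, where $g$ is the gap between the two terms. The rank minimizers have the homotopy type of a product of two Stiefel manifolds. We also prove that the solutions giving any prescribed inertia form a connected set, which for generic data is homotopy equivalent to an explicit Zariski open subset of a flag manifold. For data varying over a $D$-dimensional parameter space, requiring $X$ to be continuous lowers the guaranteed partial inertia by at most $\lfloor\sqrt{D/2}\rfloor$, and this bound is sharp. Both the connectedness and this bound fail for three equations.

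## 1 Introduction

We use the following notation.

- $\mathbb C^{m\times n}$ and $\mathbb C^m_{\rm H}$ are the spaces of complex $m\times n$ matrices and of Hermitian matrices of order $m$.
- $A^\dagger$, $r(A)$, $\mathscr R(A)$ and $\mathscr N(A)$ are the Moore–Penrose inverse, rank, range and null space of $A$, and $F_A=I-A^\dagger A$.
- ${\rm In}(H)=(i_+(H),i_-(H))$ counts the positive and negative eigenvalues of a Hermitian matrix $H$. Pairs are compared coordinatewise, and $\alpha\wedge\beta$ is their coordinatewise minimum.
- $H=H_+-H_-$ is the unique decomposition with $H_\pm\geqslant0$ and $H_+H_-=0$.
- Hermitian matrices are identified with forms. For subspaces $S,T$, we write $H|_S$ for the restriction and $r_H(S,T)$ for the rank of the pairing on $S\times T$.
- $\simeq$ denotes homotopy equivalence, and $\mathcal Y(a,b;j)=\{Y\in\mathbb C^{a\times b}\mid r(Y)\geqslant j\}$.
- ${\rm St}(a,b)={\rm U}(\max\{a,b\})/{\rm U}(|a-b|)$ is a complex Stiefel manifold. Polar decomposition gives $\mathcal Y(a,b;\min\{a,b\})\simeq{\rm St}(a,b)$.

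Given $A_j\in\mathbb C_{\rm H}^{m_j}$ and $B_j\in\mathbb C^{m_j\times n}$ for $j=1,2,3$, put
$$\phi(X)=A_1-B_1XB_1^*,\qquad \mathcal S=\{X\in\mathbb C^n_{\rm H}\mid B_2XB_2^*=A_2,\ B_3XB_3^*=A_3\}.$$
We always assume $\mathcal S\ne\emptyset$. Tian [11, Theorem 3.3] found the extremal ranks and inertias of $\phi$ on $\mathcal S$. Three of his formulas have the shape
$$\max i_\pm(\phi)=\min\{\mu_2^\pm,\mu_3^\pm\},\qquad \min i_\pm(\phi)=\max\{\lambda_2^\pm,\lambda_3^\pm\},\qquad \min r(\phi)=\min i_+(\phi)+\min i_-(\phi),\tag{1.1}$$
with integers $\mu_j^\pm,\lambda_j^\pm$ that are recalled in Section 2. Each inertia formula computes two numbers and discards one. This suggests the following questions.

**Problem 1.1.** What does the discarded number measure? In particular, does it describe the set of optimal solutions?

**Problem 1.2.** Can two solutions that give $\phi$ the same inertia be joined within $\mathcal S$ without changing that inertia?

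**Problem 1.3.** When the data depend continuously on parameters, how much of the maximal inertia can a continuous solution attain?

These are answered in Theorems 3.3, 4.4 and 5.2, with no nonsingularity assumptions. The closest earlier work is as follows.

(i) Schneider [9] showed that the connected components of the set of all Hermitian matrices of a given rank are its inertia classes. Theorem 4.4 extends this to two equations, and Example 5.3 shows that it does not extend to three.

(ii) Cain and Marques de Sá [2] determined the possible inertias of a matrix with two prescribed complementary diagonal blocks. See also [3] for block band patterns and [1] for real minimal ranks. These results decide whether a set of completions is empty, whereas we determine its topology.

(iii) Liu and Tian [5] constructed optimizers for $A-BXC-(BXC)^*$ by a simultaneous decomposition. The block eliminations in Section 2 are of the kind customary in this literature.

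(iv) Moment maps have been used to prove connectedness of spaces of frames [6, 8]. Our Lemma 3.1 applies the related convexity method of Kempf and Ness [4] to a nonlinear action on indefinite matrices.

To our knowledge, the homotopy types in Section 3 have not been determined before, even for two indefinite diagonal blocks. We need three groups of known facts.

**Lemma 1.4** ([11, Lemma 3.1]). *Let $X_0\in\mathcal S$ and $B=\begin{bmatrix}B_2\\B_3\end{bmatrix}$. Then $\mathcal S$ consists of the matrices*
$$X_0+Z_1F_B+F_BZ_1^*+F_{B_2}Z_2F_{B_3}+F_{B_3}Z_2^*F_{B_2},\qquad Z_1,Z_2\in\mathbb C^{n\times n}.$$

**Lemma 1.5** ([7, 10]). *The following identities hold, the second for Hermitian $A$:*
$$r\begin{bmatrix}A&B\\C&0\end{bmatrix}=r(B)+r(C)+r(F_{B^*}AF_C),\qquad i_\pm\begin{bmatrix}A&B\\B^*&0\end{bmatrix}=r(B)+i_\pm(F_{B^*}AF_{B^*}).$$

**Lemma 1.6.** (a) (Witt's theorem.) *Let $J={\rm diag}(I_p,-I_q)$. If $T^*JT=T'^*JT'$ and $\mathscr N(T)=\mathscr N(T')$, then $T'=gT$ for some $g$ in the connected group ${\rm U}(p,q)=\{g\mid g^*Jg=J\}$.*

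(b) (General position.) *Removing a closed algebraic subset of real codimension at least $c\geqslant2$ from a connected real algebraic manifold leaves it connected and does not change $\pi_k$ for $k\leqslant c-2$.*

## 2 Reduction of $A_1-B_1XB_1^*$ to a matrix with two prescribed diagonal blocks

In $V=\mathbb C^{m_1}$, consider the subspaces
$$K=\mathscr N(B_1^*),\qquad U_j=\mathscr N(F_{B_j}B_1^*)\ \ (j=2,3),\qquad U_0=U_2\cap U_3,\qquad W=\mathscr N(F_BB_1^*).$$
They satisfy $K\subseteq U_0$ and $U_2+U_3\subseteq W$.

Let $\mathcal L(S,T)$ be the real span of the forms $v\mapsto{\rm Re}\,\overline{f(v)}g(v)$, where the linear functionals $f$ and $g$ vanish on $S$ and $T$, respectively. Restriction to a subspace $Z$ maps $\mathcal L(S,T)$ onto $\mathcal L(S\cap Z,T\cap Z)$. If $S\cap T=0$, then $\mathcal L(S,T)$ consists of all Hermitian forms that vanish on $S$ and on $T$. Lemma 1.4 says that
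$$\phi(\mathcal S)=\phi(X_0)+\mathcal L(K,W)+\mathcal L(U_2,U_3).\tag{2.1}$$

All $H\in\phi(\mathcal S)$ therefore agree on $U_j\times U_j$, on $U_0\times W$ and on $K\times V$. Hence, for $j=0,2,3$, the integers
$$\begin{aligned}\mu_j^\pm&=i_\pm(H|_{U_j})+{\rm codim}\,U_j,\\ \lambda_j^\pm&=i_\pm(H|_{U_j})+r_H(U_0,W)-r_H(U_0,U_j)+r_H(K,V)-r_H(K,W)\end{aligned}\tag{2.2}$$
do not depend on $H$. In terms of the block matrices $P_j,Q_j$ of [11, Theorem 3.3], Lemma 1.5 and the identities in the proof of that theorem give, for $j=2,3$,
$$\mu_j^\pm=i_\pm(P_j)-r(B_j),\qquad \lambda_j^\pm=r[A_1,B_1]-r(P_1)+r(Q_1)+i_\pm(P_j)-r(Q_j).$$
These are the terms in (1.1). Our proofs use only the definition (2.2).

For Hermitian $G_2,G_3$ of orders $n_2,n_3$, let
$$\mathcal C=\mathcal C(G_2,G_3)=\left\{\begin{bmatrix}G_2&Y\\Y^*&G_3\end{bmatrix}\ \middle|\ Y\in\mathbb C^{n_2\times n_3}\right\}.$$
We use two operations on a family $\mathcal F$ of Hermitian forms.

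- A *shift* of $\mathcal F$ by $c=(c^+,c^-)$ is a family homeomorphic to some $\mathcal F\times\mathbb R^l$, in which the form corresponding to $(H,x)$ has inertia $c+{\rm In}(H)$.
- The *bordering* of $\mathcal F$ of width $e$ consists of all matrices $\begin{bmatrix}H&Y\\Y^*&Z\end{bmatrix}$ with $H\in\mathcal F$ and with $Y$ and $Z\in\mathbb C_{\rm H}^e$ arbitrary.

**Lemma 2.1.** *Up to changes of basis, $\phi(\mathcal S)$ is obtained from some $\mathcal C(G_2,G_3)$ by a bordering, a shift, a second bordering and a second shift. If $c$ is the total shift and $e$ is the total width, then for $j=2,3$,*
$$\lambda_0^\pm=c^\pm,\qquad \lambda_j^\pm=c^\pm+i_\pm(G_j),\qquad \mu_0^\pm=c^\pm+e+n_2+n_3,\qquad \mu_j^\pm=\mu_0^\pm-n_j+i_\pm(G_j).\tag{2.3}$$

**Proof.** *Step 1.* The $H$-orthogonal complement $K^\perp$ is the same for all $H$ in (2.1). For $S\supseteq K$ put
$$S'=(S\cap K^\perp)/(K\cap K^\perp),\qquad b(S)=r_H(K,S)-r_H(K,K).$$
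Each $H$ induces a form $H'$ on $V'$. The forms $H'$ make up a family of type (2.1), with subspaces $K'=0$, $U_j'$ and $W'$.

Split off a maximal nonsingular subspace of $K$ and apply Lemma 1.5. For $S,T\supseteq K$ this gives
$$\begin{aligned}\dim S&=\dim K+b(S)+\dim S',\\ i_\pm(H|_S)&=i_\pm(H|_K)+b(S)+i_\pm(H'|_{S'}),\\ r_H(S,T)&=r_H(K,K)+b(S)+b(T)+r_{H'}(S',T').\end{aligned}$$
Since $H\mapsto H'$ is an affine surjection, the old family is a shift of the new one by the amounts $i_\pm(H|_K)+b(V)$. Substitution in (2.2) shows that every $\mu_j^\pm$ and $\lambda_j^\pm$ is shifted by the same amount.

*Step 2.* Now $K=0$, and $\mathcal L(0,W)$ consists of all forms vanishing on $W$. The family is thus a bordering of its restriction to $W$. Passing to that restriction preserves $\lambda_j^\pm$ and lowers $\mu_j^\pm$ by ${\rm codim}\,W$.

*Step 3.* Now $W=V$, so $K$ affects neither (2.1) nor (2.2). Replace $K$ by $U_0$ and repeat Step 1. We reach a family with $U_2\cap U_3=0$ and direction space $\mathcal L(U_2,U_3)$. This is a bordering of $\mathcal C(G_2,G_3)$ with $G_j=H|_{U_j}$. Evaluating (2.2) for it gives (2.3). $\Box$

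Call the data *regular* if $H|_{U_0}$, $H|_{U_2}$ and $H|_{U_3}$ are nonsingular. When the other data are fixed, this holds for an open dense set of matrices $A_1$.

**Lemma 2.2.** *For regular data, $\phi(\mathcal S)$ is a shift by $(\lambda_0^+,\lambda_0^-)$ of a single bordering of some $\mathcal C(G_2,G_3)$. The bordered matrices have order $m_1-\dim U_0$, and each $G_j$ is nonsingular with $i_\pm(G_j)=\lambda_j^\pm-\lambda_0^\pm$.*

**Proof.** Here (2.2) reduces to $\lambda_j^\pm=i_\pm(H|_{U_j})$. Write $V=U_0\oplus W_1\oplus V_1$, where $W_1$ is the $H$-orthogonal complement of $U_0$ in $W$. By (2.1),
$$H=\begin{bmatrix}G_0&0&C\\0&H_{11}&H_{12}\\C^*&H_{12}^*&H_{22}\end{bmatrix}.$$
The block $G_0$ is fixed and nonsingular, and $C$ runs over an affine space. Independently of $C$, the lower right $2\times2$ block is restricted only by its values $G_j$ on the independent subspaces $U_j\cap W_1$. Replacing the free block $H_{22}$ by $H_{22}-C^*G_0^{-1}C$ gives the required homeomorphism. $\Box$

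The map $\mathcal S\to\phi(\mathcal S)$ is an affine surjection. We may therefore work in $\phi(\mathcal S)$ whenever we study homotopy types or connected components.

## 3 The homotopy types of the sets of solutions with extremal or prescribed inertias

Our main tool replaces the equations that prescribe the diagonal blocks by open conditions, while preserving inertia.

**Lemma 3.1.** *Let $\mathcal F\subseteq\mathbb C^N_{\rm H}$ be a bordering, possibly of width zero, of $\mathcal C(G_2,G_3)$, where each $G_j$ has the form ${\rm diag}(I,-I)$. Let $E_j^+,E_j^-\subseteq\mathbb C^N$ be the coordinate subspaces of the positive and negative entries of $G_j$. Then*
$$\mathcal M=\{H\in\mathbb C^N_{\rm H}\mid H_+|_{E_j^+}>0,\ H_-|_{E_j^-}>0,\ j=2,3\}$$
*is a shift of $\mathcal F$ by $(0,0)$.*

**Proof.** For invertible $g$ define
$$H\star g=g^*H_+g-g^{-1}H_-g^{-*}.$$
The two semidefinite matrices on the right have product zero, so they are the positive and negative parts of $H\star g$. Thus $\star$ is a continuous group action that preserves inertia.

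Let $\mathcal T$ be the group of matrices ${\rm diag}(g_2,g_3,I)$ in which $g_j$ is upper triangular with positive diagonal. It is homeomorphic to a Euclidean space. It preserves $\mathcal M$, because $gE_j^+=E_j^+$ and $g^{-*}E_j^-=E_j^-$. Also $\mathcal F\subseteq\mathcal M$. It suffices to show that each $H\in\mathcal M$ has a unique $g\in\mathcal T$ with $H\star g\in\mathcal F$, and that $g$ depends continuously on $H$. The action then identifies $\mathcal F\times\mathcal T$ with $\mathcal M$.

The two blocks can be treated separately, so fix $j$ and drop it from the notation. Let $P,Q\geqslant0$ be the corresponding diagonal blocks of $H_+,H_-$, partitioned like $G$. Then $P_{11}>0$ and $Q_{22}>0$, and we must solve
$$g^*Pg-g^{-1}Qg^{-*}=G,\qquad g=\begin{bmatrix}a&b\\0&d\end{bmatrix}.\tag{3.1}$$
By Cholesky factorization, $g\mapsto Z=gg^*$ is a diffeomorphism onto the positive definite matrices. Put
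$$f(Z)={\rm tr}(PZ)+{\rm tr}(QZ^{-1})+2\log\det Z_{22}-\log\det Z.$$
Then
$$f(gg^*)\geqslant\big[{\rm tr}(a^*P_{11}a)-2\log\det a\big]+\big[{\rm tr}(d^{-1}Q_{22}d^{-*})+2\log\det d\big]+\left\|P^{1/2}\begin{bmatrix}b\\d\end{bmatrix}\right\|_F^2.$$
Both brackets are bounded below. On a sublevel set of $f$ they bound $a^{\pm1}$ and $d^{\pm1}$, and the last term then bounds $b$ because $P_{11}>0$. Hence $f$ attains its minimum.

For Hermitian $\Xi\ne0$, let $h(s)=f(ge^{s\Xi}g^*)$, $P'=g^*Pg$ and $Q'=g^{-1}Qg^{-*}$. Using $(gZg^*)_{22}=dZ_{22}d^*$, we obtain
$$h'(0)={\rm tr}\big((P'-Q'-G)\Xi\big),\qquad h''(0)={\rm tr}\big((P'+Q')\Xi^2\big)+2\|\Xi_{12}\|_F^2.$$
The first identity shows that the critical points of $f$ are exactly the solutions of (3.1). The second gives $h''(0)>0$: if $\Xi_{12}=0$, then $h''(0)\geqslant{\rm tr}(P'_{11}\Xi_{11}^2)+{\rm tr}(Q'_{22}\Xi_{22}^2)>0$.

Any two positive definite matrices lie on a curve $ge^{s\Xi}g^*$, and moving the origin of $s$ gives another curve of this type. So $f$ is strictly convex along all these curves. Its critical point is therefore unique and nondegenerate, and the implicit function theorem gives continuity in $P$ and $Q$. $\Box$

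**Lemma 3.2.** *Let $O\subseteq R$ be subsets of a Euclidean space, both stable under multiplication by all $s\geqslant1$. Suppose that each point of $R$ has a neighbourhood $R'$ in $R$ with $sR'\subseteq O$ for some $s\geqslant1$. Then $O\simeq R$.*

**Proof.** A partition of unity gives a continuous function $s(y)\geqslant1$ on $R$ with $s(y)y\in O$. The homotopy $(1-t+ts(y))y$ preserves both sets. $\Box$

**Theorem 3.3.** *Let $\mu_j^\pm$ and $\lambda_j^\pm$ be given by (2.2), and put $\ell^\pm=\lambda_2^\pm+\lambda_3^\pm-\lambda_0^\pm$.*

(a) *For either sign and every integer $p$,*
$$\{X\in\mathcal S\mid i_\pm(\phi(X))\geqslant p\}\simeq\mathcal Y\big(\mu_0^\pm-\mu_2^\pm,\ \mu_0^\pm-\mu_3^\pm;\ p+\mu_0^\pm-\mu_2^\pm-\mu_3^\pm\big).$$

(b) *Let $\mathcal D\subseteq\mathbb Z^2$ be closed under decreasing either coordinate. Then*
$$\{X\in\mathcal S\mid{\rm In}\,\phi(X)\in\mathcal D\}\simeq\{(Y_+,Y_-)\mid(\ell^+-r(Y_+),\ \ell^--r(Y_-))\in\mathcal D\},$$
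*where $Y_\pm$ runs over the complex matrices of size $(\lambda_2^\pm-\lambda_0^\pm)\times(\lambda_3^\pm-\lambda_0^\pm)$.*

*In particular,*

(c) *the set of maximizers of $i_\pm(\phi)$ is homotopy equivalent to ${\rm St}(\mu_0^\pm-\mu_2^\pm,\ \mu_0^\pm-\mu_3^\pm)$;*

(d) *the set of minimizers of $i_\pm(\phi)$ is homotopy equivalent to ${\rm St}(\lambda_2^\pm-\lambda_0^\pm,\ \lambda_3^\pm-\lambda_0^\pm)$;*

(e) *the set of minimizers of $r(\phi)$ is homotopy equivalent to the product of the two manifolds in* (d).

**Proof.** (a) By symmetry we treat $i_+$. On a bordering of width $e$, let $t$ decrease from $1$ to $0$ in
$$\begin{bmatrix}H&tY\\tY^*&t^2Z+(1-t^2)I_e\end{bmatrix}.\tag{3.2}$$
For $t>0$, this matrix is congruent to the initial one up to a positive semidefinite summand. At $t=0$ its positive inertia is $i_+(H)+e$, which is at least the initial value by interlacing. Hence the set $\{i_+\geqslant p\}$ deformation retracts onto $\{H\oplus I_e\mid i_+(H)\geqslant p-e\}$. By Lemma 2.1, it remains to study $\mathcal C$ at level $p-c^+-e$.

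Take $G_j={\rm diag}(-D_j,I)$ with $D_j\geqslant0$, and regard the positive coordinates of both blocks as a border. The homotopy (3.2) preserves all prescribed entries. It retracts our set onto
$$O=\left\{Y\ \middle|\ i_+\begin{bmatrix}-D_2&Y\\Y^*&-D_3\end{bmatrix}\geqslant k\right\},\qquad k=p-c^+-e-i_+(G_2)-i_+(G_3).$$
The displayed matrix is at most $\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix}$, whose positive inertia is $r(Y)$. Multiplying $Y$ by $s$ has the same effect on inertia as dividing $D_2$ and $D_3$ by $s$. Since $O$ is open, Lemma 3.2 gives $O\simeq\{Y\mid r(Y)\geqslant k\}$. Now use (2.3).

(b) Use (3.2) without the term $(1-t^2)I_e$. This homotopy increases neither partial inertia, and it removes both borderings. Applied to the coordinates of $\mathscr N(G_2)\oplus\mathscr N(G_3)$, it removes these as well. We may thus assume that $G_j={\rm diag}(I,-I)$, and Lemma 3.1 allows us to replace $\mathcal C$ by $\mathcal M$.

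Let $\Pi_\pm$ be the orthogonal projector onto $E_2^\pm\oplus E_3^\pm$, so that $\Pi_++\Pi_-=I$. Put
$$H(t)=(\Pi_++t\Pi_-)H_+(\Pi_++t\Pi_-)-(t\Pi_++\Pi_-)H_-(t\Pi_++\Pi_-).$$
The two terms again have product zero. Hence $H(t)\in\mathcal M$ and ${\rm In}\,H(t)\leqslant{\rm In}\,H$ for $0\leqslant t\leqslant1$. This retracts $\mathcal M$ onto the matrices
$$\Delta_+\begin{bmatrix}I&Y_+\\Y_+^*&I\end{bmatrix}\Delta_+\ \oplus\ -\Delta_-\begin{bmatrix}I&Y_-\\Y_-^*&I\end{bmatrix}\Delta_-,$$
where $\Delta_\pm$ is block diagonal and positive definite, and $Y_\pm$ is a contraction of size $i_\pm(G_2)\times i_\pm(G_3)$. The factors $\Delta_\pm$ run over convex sets and can be discarded.

Let $u(Y)$ be the number of singular values of $Y$ that are at least $1$. After the shift by $c$, the condition on the inertia reads
$$(\ell^+-u(Y_+),\ \ell^--u(Y_-))\in\mathcal D.\tag{3.3}$$
The set of all pairs satisfying (3.3) deformation retracts onto its pairs of contractions, by moving each singular value $\sigma$ linearly to $\min\{\sigma,1\}$. Lemma 3.2 then allows us to replace $u$ by $r$.

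Finally, the extreme nonempty sets in (a) and (b) are those in which the relevant matrices have full rank. This gives (c)–(e). $\Box$

The manifold ${\rm St}(a,b)$ is a point if $ab=0$. Otherwise its first nonzero homotopy group is $\pi_{2|a-b|+1}=\mathbb Z$. In (c) and (d), the number $|a-b|$ equals $|\mu_2^\pm-\mu_3^\pm|$ or $|\lambda_2^\pm-\lambda_3^\pm|$, which is the gap between the retained and the discarded term in (1.1). This answers Problem 1.1.

For regular data, Lemma 3.1 also describes every individual inertia class.

**Theorem 3.4.** *Assume that the data are regular, and put $N=m_1-\dim U_0$. Choose four mutually orthogonal subspaces $E_j^\pm\subseteq\mathbb C^N$ of dimensions $\lambda_j^\pm-\lambda_0^\pm$, $j=2,3$. For $p,q\geqslant0$ with $p+q\leqslant N$, the set*
$$\{X\in\mathcal S\mid{\rm In}\,\phi(X)=(\lambda_0^++p,\ \lambda_0^-+q)\}$$
*is homotopy equivalent to the Zariski open set of flags $S\subseteq T\subseteq\mathbb C^N$, with $\dim S=q$ and $\dim T=N-p$, defined by*
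$$T\cap E_j^+=0,\qquad S+(E_j^-)^\perp=\mathbb C^N,\qquad j=2,3.\tag{3.4}$$
*Orthogonality here refers to the standard inner product.*

**Proof.** By Lemmas 2.2 and 3.1, we may consider the matrices $H\in\mathcal M$ of inertia $(p,q)$. Membership in $\mathcal M$ is exactly (3.4) for $S=\mathscr R(H_-)$ and $T=\mathscr N(H_+)$. Move the nonzero eigenvalues of $H$ linearly to $\pm1$. This homotopy is continuous on matrices of fixed inertia and preserves the flag. It ends at a set of matrices homeomorphic to the set of flags (3.4). $\Box$

## 4 Connectedness of the set of solutions with a prescribed inertia

We return to arbitrary data. For a family $\mathcal F$, let $\mathcal F_\alpha$ be the set of its members of inertia $\alpha$. Call $\mathcal F$ *linked* if

(L1) each nonempty $\mathcal F_\alpha$ is connected;

(L2) whenever $\mathcal F_\alpha$ and $\mathcal F_{\alpha'}$ are nonempty, $\mathcal F_{\alpha\wedge\alpha'}$ meets the closure of $\mathcal F_\alpha$.

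Shifts clearly preserve these properties. We show that $\mathcal C$ is linked and that borderings of linked families are linked.

**Lemma 4.1.** *Let $N=p+q$, and let $L_2,L_3\subseteq\mathbb C^N$ be subspaces with $\dim L_2+\dim L_3\geqslant N$. Then*
$$\Gamma=\{g\in{\rm U}(p,q)\mid L_2+gL_3=\mathbb C^N\}$$
*is connected and dense in ${\rm U}(p,q)$.*

**Proof.** We may assume that both subspaces are proper. The set
$$\mathcal Z=\mathcal Z(L_2,L_3)=\{g\in{\rm GL}_N(\mathbb C)\mid L_2+gL_3\ne\mathbb C^N\}$$
is defined by a rank drop of the block $L_3\to\mathbb C^N/L_2$. It is therefore irreducible, of complex codimension $\dim L_2+\dim L_3-N+1$.

The group ${\rm U}(p,q)$ is the real form of ${\rm GL}_N(\mathbb C)$ fixed by $\sigma(g)=Jg^{-*}J$. So the real codimension of $\mathcal Z\cap{\rm U}(p,q)$ is at least the complex codimension of $\mathcal Z\cap\sigma\mathcal Z$. This proves density. By Lemma 1.6(b), it also proves connectedness unless $\dim L_2+\dim L_3=N$ and $\sigma\mathcal Z=\mathcal Z$.

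Consider this remaining case, and let $\perp$ denote $J$-orthogonality. Since $(gL_3)^\perp=\sigma(g)L_3^\perp$, we have $\sigma\mathcal Z=\mathcal Z(L_2^\perp,L_3^\perp)$. The group $\{h\mid h\mathcal Z=\mathcal Z\}$ is proper and contains the stabilizer of $L_2$. That stabilizer is a maximal subgroup of ${\rm GL}_N(\mathbb C)$, so the two groups coincide. Thus $\mathcal Z$ determines $L_2$, and right multiplication shows that it determines $L_3$. It follows that $L_j=L_j^\perp$ and $p=q$.

Now $g\mapsto gL_3$ makes $\Gamma$ a fibre bundle over the affine space of neutral complements of $L_2$. The fibre is the stabilizer of $L_3$ in ${\rm U}(p,p)$, which is the connected group ${\rm GL}_p(\mathbb C)\ltimes\mathbb C^p_{\rm H}$. Hence $\Gamma$ is connected. $\Box$

**Lemma 4.2.** *Every family $\mathcal C(G_2,G_3)$ is linked.*

**Proof.** Fix $\alpha=(p,q)$ with $\alpha\geqslant{\rm In}(G_j)$ for $j=2,3$, as is necessary for $\mathcal C_\alpha\ne\emptyset$. Let $J={\rm diag}(I_p,-I_q)$ and
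$$\mathcal P=\{T=[T_2,T_3]\mid T_j^*JT_j=G_j,\ j=2,3\}.$$
The map $T\mapsto T^*JT$ sends $\mathcal P$ onto the members of $\mathcal C$ of inertia at most $\alpha$. The inertia equals $\alpha$ exactly when $T$ is surjective.

Write $G_j={\rm diag}(G_j',0)$ with $G_j'$ nonsingular, and partition $T_j=[T_j',T_j'']$ accordingly. The only condition on $T_j''$ is that its range be neutral and $J$-orthogonal to $\mathscr R(T_j')$. Every such range lies in a maximal one, of dimension $\min\{p-i_+(G_j),\,q-i_-(G_j)\}$. Perturbing $T_j''$ within that subspace shows that the pairs with
$$r(T_j)=d_j:=\min\{n_j,\ p+i_-(G_j),\ q+i_+(G_j)\},\qquad j=2,3,$$
are dense in $\mathcal P$.

Fix one such pair $[T_2,T_3]$. After matching null spaces, Lemma 1.6(a) shows that these pairs are exactly
$$[\,gT_2h_2,\ g\gamma T_3h_3\,],\qquad g,\gamma\in{\rm U}(p,q),\quad h_j={\rm diag}(I,h_j''),\quad h_j''\ \text{invertible}.$$
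Such a pair is surjective exactly when $\mathscr R(T_2)+\gamma\mathscr R(T_3)=\mathbb C^{p+q}$. By Lemma 4.1, $\mathcal C_\alpha$ is nonempty if and only if
$$\alpha\geqslant{\rm In}(G_2),\qquad\alpha\geqslant{\rm In}(G_3),\qquad p+q\leqslant d_2+d_3.\tag{4.1}$$
These are the inequalities of [2].

When (4.1) holds, Lemma 4.1 also shows that the surjective pairs contain a connected subset that is dense in $\mathcal P$. Hence $\mathcal C_\alpha$ is connected, and its closure contains every $\mathcal C_\beta$ with $\beta\leqslant\alpha$.

Finally, the last condition in (4.1) is a system of constant upper bounds on $p+q$, $p$, $q$, $p-q$ and $q-p$. So the solution set of (4.1) is closed under $\wedge$, and (L2) follows. $\Box$

**Lemma 4.3.** *A bordering of a linked family is linked.*

**Proof.** It suffices to treat width one. The inertia of $\begin{bmatrix}H&y\\y^*&z\end{bmatrix}$ is ${\rm In}(H)+\delta$, where
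$$\delta=(1,1)\ \text{ if }y\notin\mathscr R(H),\qquad\delta={\rm In}(z-y^*H^\dagger y)\ \text{ if }y\in\mathscr R(H).\tag{4.2}$$
Let $\mathcal B(\beta,\alpha)$ be the set of bordered matrices of inertia $\alpha$ with $H\in\mathcal F_\beta$. On $\mathcal F_\beta$, both $H^\dagger$ and $\mathscr R(H)$ vary continuously. By (4.2), a nonempty $\mathcal B(\beta,\alpha)$ is a fibre bundle over $\mathcal F_\beta$ with connected fibre, so it is connected.

Take nonempty sets $\mathcal B(\beta,\alpha)$ and $\mathcal B(\beta',\alpha')$, and put $\beta_0=\beta\wedge\beta'$ and $\alpha_0=\alpha\wedge\alpha'$. We claim that $\mathcal B(\beta_0,\alpha_0)$ meets the closure of $\mathcal B(\beta,\alpha)$. This gives (L2). For $\alpha=\alpha'$ it gives (L1), since by symmetry the connected set $\mathcal B(\beta_0,\alpha)$ meets the closures of both given sets.

By (L2) for $\mathcal F$, there are $H_k\in\mathcal F_\beta$ converging to some $H_0\in\mathcal F_{\beta_0}$. Both $\delta=\alpha-\beta$ and $\delta_0=\alpha_0-\beta_0$ lie in $\{0,1\}^2$. We construct borders $(y_k,z_k)$ of type $\delta$ for $H_k$ that converge, along a subsequence, to a border of type $\delta_0$ for $H_0$.

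*Case 1: $\delta_0\leqslant\delta$.* If $\delta\ne(1,1)$, take $y_k=0$ and $z_k\to z_0$ with the required signs. If $\delta=(1,1)$, then $H_k$ has a unit null vector $u_k$. Take $(y_k,z_k)=(u_k,0)$ when $\delta_0=(1,1)$. Otherwise take $(u_k/k,z_0)$ with ${\rm In}(z_0)=\delta_0$.

*Case 2: $\delta_0\not\leqslant\delta$.* By symmetry in the signs, assume that the first coordinates of $\delta_0$ and $\delta$ are $1$ and $0$. Since $\alpha_0\leqslant\alpha$, we have $i_+(H_0)<i_+(H_k)$. So $H_k$ has a positive eigenvalue $\varepsilon_k\to0$, with a unit eigenvector $u_k$. Use the following borders.

| $\delta$ | $\delta_0$ | $y_k$ | $z_k$ |
|---|---|---|---|
| $(0,0)$ | $(1,0)$ | $\sqrt{\varepsilon_k}\,u_k$ | $1$ |
| $(0,1)$ | $(1,0)$ | $2\sqrt{\varepsilon_k}\,u_k$ | $1$ |
| $(0,1)$ | $(1,1)$ | $u_k$ | $0$ |
| $(0,0)$ | $(1,1)$ | $w_k$ | $0$ |

In the last row, $H_k$ also has a negative eigenvalue tending to zero, and $w_k$ is a unit combination of the two eigenvectors with $w_k^*H_k^\dagger w_k=0$. Limits of $u_k$ and $w_k$ are unit null vectors of $H_0$. Hence (4.2) verifies every case. $\Box$

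**Theorem 4.4.** *For arbitrary data, every nonempty set $\{X\in\mathcal S\mid{\rm In}\,\phi(X)=\alpha\}$ is path connected. Moreover,*

(a) *these sets are exactly the connected components of the sets $\{X\in\mathcal S\mid r(\phi(X))=\rho\}$;*

(b) *the number of connected components of the set of rank maximizers is*
$$\max_{\mathcal S}i_+(\phi)+\max_{\mathcal S}i_-(\phi)-\max_{\mathcal S}r(\phi)+1.$$

**Proof.** Lemmas 2.1, 4.2 and 4.3 show that $\phi(\mathcal S)$ is linked, and a connected semialgebraic set is path connected. Part (a) follows because inertia is locally constant on matrices of fixed rank.

For (b), we first show that the values of $i_+$ on the members of maximal rank form an interval of integers. For $\mathcal C$ this follows from the linear inequalities (4.1), and shifts preserve the property. Consider a bordering of width one of an affine family. If all members $H$ are singular, (4.2) translates the inertias of maximal rank by $(1,1)$. Otherwise the nonsingular $H$ are dense, and the new inertias of maximal rank are the old ones plus $(1,0)$ or $(0,1)$. The property persists in both cases.

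The rank maximizers are dense in $\mathcal S$, and $i_\pm$ are lower semicontinuous. So the interval runs from $\max r(\phi)-\max i_-(\phi)$ to $\max i_+(\phi)$. Now apply (a). $\Box$

## 5 Solutions that depend continuously on parameters

We need a finite-dimensional selection lemma. Its proof follows the method of Uspenskij [12] and is included for completeness.

**Lemma 5.1.** *Let $\Omega$ be a compact polyhedron of dimension at most $D$, and let $O\subseteq\Omega\times\mathbb R^l$ be open. Suppose that each fibre $O_\omega$ is nonempty and has trivial $\pi_k$ for all $k<D$. Then there is a continuous map $x:\Omega\to\mathbb R^l$ with $x(\omega)\in O_\omega$ for all $\omega$.*

**Proof.** We construct finite families $\mathcal U_0,\dots,\mathcal U_D$ of closed sets, the interiors in each family covering $\Omega$. Let $\Sigma_j$ be the complex whose simplices are the collections with nonempty intersection that contain at most one member of each of $\mathcal U_0,\dots,\mathcal U_j$. Let $\Sigma_j(\omega)$ be the subcomplex spanned by the members containing $\omega$. Starting from $\Sigma_{-1}=\emptyset$, we also construct continuous maps $f_j:\Sigma_j\to\mathbb R^l$ with $f_j(\Sigma_j(\omega))\subseteq O_\omega$.

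Suppose that $f_{j-1}$ is given, where $j\leqslant D$. Since $\dim\Sigma_{j-1}(\omega)<D$, the restriction of $f_{j-1}$ extends to a map from the cone over $\Sigma_{j-1}(\omega)$ into $O_\omega$. The image is compact, so it lies in $O_{\omega'}$ for all $\omega'$ in a closed neighbourhood $N_\omega$. Shrink $N_\omega$ so that it misses all earlier members not containing $\omega$. Let $\mathcal U_j$ consist of finitely many $N_\omega$ whose interiors cover $\Omega$. The star of the new vertex $N_\omega$ lies in the cone over $\Sigma_{j-1}(\omega)$, and the extension defines $f_j$ there.

Triangulate $\Omega$ so finely that the star of each simplex lies in some member of every $\mathcal U_j$. Send the barycentre of each $j$-simplex to such a member of $\mathcal U_j$. This defines a simplicial map $\kappa$ on the barycentric subdivision, with $\kappa(\omega)\in\Sigma_D(\omega)$. Take $x=f_D\circ\kappa$. $\Box$

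**Theorem 5.2.** *Let the matrices $A_j,B_j$ depend continuously on a point $\omega$ of a compact polyhedron $\Omega$ of dimension at most $D$. Assume that every solution set $\mathcal S_\omega$ is nonempty and that $r(B_2)$, $r(B_3)$ and $r[B_2^*,B_3^*]$ are constant.*

(a) *Suppose that at every point of $\Omega$,*
$$p\leqslant\min\{\mu_2^+,\mu_3^+\}\qquad\text{and}\qquad D<2(\mu_2^+-p+1)(\mu_3^+-p+1).$$
*Then there is a continuous solution $X(\omega)\in\mathcal S_\omega$ with $i_+(\phi_\omega(X(\omega)))\geqslant p$ everywhere.*

(b) *For all $u,v\geqslant1$ there are such data with $\mu_2^+-p+1=v$, $\mu_3^+-p+1=u$ and $D=2uv$ for which the conclusion of* (a) *fails.*

(c) *If $\max_{\mathcal S_\omega}i_+(\phi_\omega)\geqslant\mu$ for every $\omega$, then some continuous solution satisfies*
$$i_+(\phi_\omega(X(\omega)))\geqslant\mu-\lfloor\sqrt{D/2}\rfloor\qquad\text{for every }\omega.$$
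*This bound is best possible for every $D$.*

*The same statements hold for $i_-$.*

**Proof.** (a) The real linear map $X\mapsto(B_2XB_2^*,B_3XB_3^*)$ has constant rank $r(B_2)^2+r(B_3)^2-r_0^2$, where $r_0=\dim(\mathscr R(B_2^*)\cap\mathscr R(B_3^*))$. So the orthogonal projection $\Pi_\omega$ of $\mathbb C^n_{\rm H}$ onto the affine space $\mathcal S_\omega$ is continuous in $\omega$. Hence
$$O=\{(\omega,X)\mid i_+(\phi_\omega(\Pi_\omega X))\geqslant p\}$$
is open.

By Theorem 3.3(a), each fibre is homotopy equivalent to a nonempty set $\mathcal Y(a,b;j)$. For $j\leqslant0$ this is a vector space. Otherwise its complement has complex codimension
$$(a-j+1)(b-j+1)=(\mu_3^+-p+1)(\mu_2^+-p+1).$$
By Lemma 1.6(b), Lemma 5.1 applies. Take $X(\omega)=\Pi_\omega x(\omega)$.

(b) Let $N=u+v$, and let $\Omega$ be the Grassmannian of $u$-dimensional subspaces $S\subseteq\mathbb C^N$. Its real dimension is $2uv$. Let $G_S$ act as $-I$ on $S$ and as $I$ on $S^\perp$. Take
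$$A_1=0,\quad B_1=I_{2N},\quad B_2=[I_N,0],\quad B_3=[0,I_N],\quad A_2=-G_S,\quad A_3=G_S.$$
Then $\phi=\begin{bmatrix}G_S&Y\\Y^*&-G_S\end{bmatrix}$ with $Y$ arbitrary, and $\mu_2^+=N+v$, $\mu_3^+=N+u$. Put $p=N+1$.

For a continuous solution, compressing $Y(S)^*$ to a map $S\to S^\perp$ gives a section of ${\rm Hom}(S,S^\perp)$, which is the tangent bundle of $\Omega$. The Euler characteristic of $\Omega$ is $\binom Nu\ne0$, so this section vanishes at some $S$. There $\phi$ is negative definite on the $N$-dimensional subspace $S\oplus S^\perp$ of $\mathbb C^N\oplus\mathbb C^N$. Hence $i_+(\phi)\leqslant N<p$.

(c) Put $k=\lfloor\sqrt{D/2}\rfloor$. Since $D<2(k+1)^2$, part (a) applies with $p=\mu-k$. For $k\geqslant1$, the example in (b) with $u=v=k$ has dimension $2k^2\leqslant D$. Its pointwise maximum is $N+k$, while every continuous solution has $i_+\leqslant N$ somewhere.

Changing the signs of the $A_j$ gives the statements for $i_-$. $\Box$

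In particular, continuity costs nothing along a path or a loop of data. A third equation destroys both this property and the connectedness in Theorem 4.4.

**Example 5.3.** Let $n=2$, and impose $bXb^*=0$ for $b=[1,0]$, $[0,1]$ and $[1,{\rm i}]$. The Hermitian solutions are $X=\begin{bmatrix}0&x\\x&0\end{bmatrix}$ with $x\in\mathbb R$. For $\omega\in[-1,1]$ take
$$A_1=\begin{bmatrix}0&0&-1\\0&-1&0\\-1&0&1\end{bmatrix},\quad B_1=\begin{bmatrix}-1&0\\0&1\\0&\omega\end{bmatrix},\quad\text{so that}\quad\phi_\omega(X)=\begin{bmatrix}0&x&\omega x-1\\x&-1&0\\\omega x-1&0&1\end{bmatrix}.$$
Taking a Schur complement gives
$${\rm In}\,\phi_\omega(X)=(1,1)+{\rm In}\big(x^2-(\omega x-1)^2\big).$$
Thus $\max i_+=2$ for every $\omega$, and it is attained at $x=2$ or $x=-2$. A maximizer is positive at $\omega=1$, negative at $\omega=-1$ and never zero. So no continuous maximizer exists. At $\omega=0$, the solutions of inertia $(2,1)$ form the disconnected set $|x|>1$, and the rank minimizers are the two points $x=\pm1$.

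## 6 Conclusions

The two terms in each inertia formula of [11], together with one further term attached to $U_2\cap U_3$, determine the homotopy type of the set of optimal solutions. Under two equations, inertia is the only obstruction to joining two solutions by a path on which $\phi$ has constant rank. Theorem 5.2 also qualifies the expectation, expressed at the end of [11], that such results carry over to rings with involution. Over the continuous functions on the two-sphere, the pointwise maximal inertia can already be unattainable, even though every rank and inertia in the formula is constant.

Three questions remain open.

(a) For data that are not regular, we have shown that each inertia class is connected, but we have not found its homotopy type in general. Does Theorem 3.4 have an analogue with singular complex varieties?

(b) What are the Betti numbers of the varieties (3.4)?

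(c) Theorem 4.4 fails for real symmetric matrices, as $\begin{bmatrix}1&y\\y&1\end{bmatrix}$ shows. How many components can an inertia class have in the real case?
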